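\documentclass[a4paper,10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,mathrsfs,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{definition}[theorem]{\sc Definition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\it Remark}}
\newtheorem{example}[theorem]{{\it Example}}

\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ric}{Ric}
\newcommand{\X}{\mathsf X}
\newcommand{\Lb}{\mathscr L_b(\mathsf X)}
\newcommand{\U}{\mathcal U}

\title{From Wasserstein-1 to Wasserstein-$p$: a Kantorovich-Rubinstein type theorem for Poincar\'e measures and contraction of Gaussian-regular Markov kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

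\begin{document}
\maketitle

\begin{abstract}
We show that, under regularity assumptions, estimates obtained by testing against Lipschitz functions also control the Wasserstein distances of order $p>1$. If one of two measures satisfies a Poincar\'e inequality with the exponent conjugate to $p$, their distance $W_p$ equals the largest difference between the $L^p$ norms of a 1-Lipschitz function, up to an error proportional to the Poincar\'e constant times a Hellinger distance. It follows that the quadratic transportation-information inequality is equivalent, with universal constants, to its $W_1$ version together with a spectral gap. Our principal result concerns Markov kernels on geodesic spaces that satisfy Bobkov's isoperimetric inequality and a reverse logarithmic Sobolev inequality in one step. For such kernels, exponential contraction in $W_1$, with any prefactor, implies exponential contraction in $W_\infty$, contraction in each $W_p$ with $p<\infty$ at every rate slower than the original one, and Gaussian isoperimetry uniformly in time. Reversibility is not needed and the constants do not involve the dimension. This applies to diffusions with curvature bounded from below and to kinetic Langevin equations with a smooth Lipschitz force.
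\end{abstract}

\section{Introduction}

The duality between the Wasserstein-1 distance and Lipschitz functions makes $W_1$ the easiest transport distance to estimate. \citet{LOSS} used it, through the Arens-Eells space, to prove separation and Fenchel-Moreau theorems on the Wasserstein-1 space, and they deduced dual forms of transportation inequalities. They observed that the analogue of the Arens-Eells seminorm vanishes for $p>1$, and they asked what can be done for Wasserstein-$p$ spaces. The topological part of this question can be handled by enlarging the class of test functions; see \citet{Ber} for a Banach space adapted to $W_2$. Here we keep the Lipschitz functions, and we ask how much of $W_p$ they determine.

Let $(\X,d)$ be a Polish space, let $1<p<\infty$ and $q=p/(p-1)$. For probability measures $\mu,\nu$ on $\X$, set
\begin{equation*}
\mathcal K_p(\mu,\nu):=\sup\left\{\|f\|_{L^p(\mu)}-\|f\|_{L^p(\nu)}\ \middle|\ f \text{ bounded and 1-Lipschitz}\right\}.
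\end{equation*}
For $p=1$ the same expression equals $W_1(\mu,\nu)$. If $\mu=h\nu+\mu^\perp$ is the Lebesgue decomposition, the \emph{Hellinger distance} of order $p$ is given by
\begin{equation*}
H_p(\mu,\nu)^p:=\int|h^{1/p}-1|^p\,d\nu+\mu^\perp(\X)\leq 2 .
\end{equation*}
We say that $\nu$ satisfies the \emph{$L^q$ Poincar\'e inequality} with constant $\sigma>0$ if, for all bounded Lipschitz $f$,
\begin{equation}\label{eq:poincare}
\Big\|f-\int f\,d\nu\Big\|_{L^q(\nu)}\leq\sigma\,\|\nabla f\|_{L^q(\nu)} .
\end{equation}
Our first result is the following approximate duality.

\begin{theorem}\label{th:kr}
If $\nu$ satisfies \eqref{eq:poincare}, then for every probability measure $\mu$ on $\X$,
\begin{equation*}
\mathcal K_p(\mu,\nu)\leq W_p(\mu,\nu)\leq\mathcal K_p(\mu,\nu)+42p^2\sigma H_p(\mu,\nu).
\end{equation*}
\end{theorem}

The coefficient of $\mathcal K_p$ is one, and the error is at most $84p^2\sigma$ however far apart the measures are. The proof also gives a version for $p>1$ of the separation theorem of \citet{LOSS}.

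\begin{corollary}\label{coro:sep}
Let $\nu$ satisfy \eqref{eq:poincare}, and let $A\subset\mathscr P_p(\X)$ be convex with $W_p(\mu,\nu)\geq\delta$ for all $\mu\in A$. Then there is a 1-Lipschitz function $f$ such that
$$\|f\|_{L^p(\mu)}\geq\|f\|_{L^p(\nu)}+\delta-30p^2\sigma,\qquad\forall\mu\in A.$$
\end{corollary}

We apply this duality to the \emph{transportation-information inequalities} of \citet{GLWY}. For $p=1,2$, let $a_p\in[0,\infty]$ be the best constant in
\begin{equation}\label{eq:WI}
W_p(f^2\nu,\nu)\leq a_p\|\nabla f\|_{L^2(\nu)},\qquad f\geq0 \text{ bounded Lipschitz},\ \int f^2d\nu=1 .
\end{equation}
For a reversible diffusion, $\|\nabla f\|_{L^2(\nu)}^2$ is the Donsker-Varadhan information of $f^2\nu$. The case $p=1$ is then equivalent to Gaussian deviation bounds for time averages of Lipschitz observables \citep{GLWY}. The case $p=2$ is equivalent to the same bounds for any number of independent copies of the process \citep{LY}. It turns out that only a spectral gap separates the two.

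\begin{theorem}\label{th:wi}
Let $\nu$ be a probability measure on a Polish space, and let $\sigma\in[0,\infty]$ be its best constant in \eqref{eq:poincare} for $q=2$. Then
$$\max(a_1,2\sigma^2)\leq a_2\leq 2a_1+70\sigma^2 .$$
\end{theorem}

The closest earlier result is due to \citet{Liu}, who characterized the finiteness of $a_2$ on a Riemannian manifold by a Lyapunov condition. His bound involves a second moment of $\nu$, and so it grows with the dimension.

\begin{example}\label{ex:rev}
Let $\nu=e^{-V}dx$ have a finite second moment on a complete connected Riemannian manifold, with $V$ smooth. Suppose that the inverse of $\Delta-\nabla V\cdot\nabla$ has norm at most $A$ on centered Lipschitz functions. By \citet[Theorem 4.1]{GLWY} and \citet[Theorem 3.1]{GLWW}, we have $\sigma^2\leq A$ and $a_1\leq2A$. Theorem \ref{th:wi} gives $a_2\leq74A$. Since $W_2^2(\mu,\nu)\leq a_2\mathcal R(\mu|\nu)$ \citep[Theorem 2.4]{GLWW}, where $\mathcal R$ is the relative entropy, Talagrand's inequality
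$$W_2^2(\mu,\nu)\leq74A\,\mathcal R(\mu|\nu)$$
holds with no curvature assumption. If in addition $\Ric+\nabla^2V\geq-K$ with $K\geq0$, the HWI inequality of \citet{OV} yields $\Ent_\nu(f^2)\leq(2a_2+Ka_2^2/2)\|\nabla f\|^2_{L^2(\nu)}$.
\end{example}

Our principal result is a dynamic form of the same phenomenon. Coupling methods often prove that a Markov process contracts $W_1$, or equivalently that it contracts Lipschitz constants. Contraction in $W_2$ or $W_\infty$ is much harder to obtain in this way, because a coupling that merges two nearby particles usually lets them drift far apart with small probability. We show that for a large class of processes these properties are equivalent.

Let $\U=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function, where $\Phi$ is the standard normal distribution function. A probability measure $\nu$ satisfies \emph{Bobkov's inequality} \citep{Bob} with constant $s$ if
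\begin{equation}\label{eq:bobkov}
\U\Big(\int f\,d\nu\Big)\leq\int\sqrt{\U(f)^2+s^2|\nabla f|^2}\,d\nu\qquad\text{for all Lipschitz } f:\X\to[0,1].
\end{equation}
For a Markov kernel $P$, we write $P^n(x)$ for the law after $n$ steps from $x$, and $P^nf(x)$ for the integral of $f$ against it.

\begin{definition}\label{def:reg}
A Markov kernel $P$ is \emph{Gaussian-regular} with constant $b\geq1$ if for every $x\in\X$:
\begin{enumerate}[(i)]
\item $P(x)$ satisfies Bobkov's inequality with constant $b$;
\item $|\nabla Pf|^2(x)\leq b^2\,Pf(x)\Ent_{P(x)}(f)$ for every bounded Borel $f\geq0$.
\end{enumerate}
\end{definition}

Both conditions concern a single step and say nothing about long-time behaviour. For instance, they hold for the chain $X_{n+1}=F(X_n)+\xi_n$ on $\mathbb R^k$, with standard Gaussian noise and any Lipschitz map $F$, and $b$ depends only on $\lip(F)$.

\begin{theorem}\label{th:main}
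Let $\X$ be a Polish geodesic space and let $P$ be Gaussian-regular with constant $b$. Suppose that for some $M\geq1$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:w1}
W_1(P^n(x),P^n(y))\leq M\rho^n d(x,y),\qquad\forall x,y\in\X,\ n\geq0 .
\end{equation}
Then there are $C<\infty$ and $\rho_*<1$, depending only on $b,M,\rho$, such that the following hold for all $x,y\in\X$ and $n\geq0$.
\begin{enumerate}[(a)]
\item $W_\infty(P^n(x),P^n(y))\leq C\rho_*^n\,d(x,y)$.
\item For every $p<\infty$ and $\rho'\in(\rho,1)$, we have $W_p(P^n(x),P^n(y))\leq C'(\rho')^n d(x,y)$, where $C'$ depends only on $b,M,\rho,p,\rho'$.
\item The measures $P^n(x)$, and the unique invariant probability measure of $P$, satisfy Bobkov's inequality with constant $C$. In particular they satisfy a logarithmic Sobolev inequality with a common constant.
\end{enumerate}
\end{theorem}

Since $W_p$ increases with $p$, exponential contraction of a Gaussian-regular kernel in one Wasserstein distance implies it in all of them, and the best exponential rate is then the same for all finite $p$. In continuous time we obtain the following.

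\begin{corollary}\label{coro:diff}
Let $K\geq0$ and let $(P_t)$ be the semigroup of one of the following processes:
\begin{enumerate}[(1)]
\item the diffusion generated by $\Delta+Z$ on a complete connected Riemannian manifold, where $Z$ is a smooth vector field with $\Ric-\nabla Z\geq-K$;
\item the solution of $dX_t=V_t\,dt$, $dV_t=F(X_t,V_t)\,dt+\sqrt2\,dB_t$ in $\mathbb R^{2k}$, where $F$ is smooth and $K$-Lipschitz.
\end{enumerate}
Suppose that $W_1(P_t(x),P_t(y))\leq Me^{-\kappa t}d(x,y)$ for all $x,y,t$, with $\kappa>0$. Then
$$W_\infty(P_t(x),P_t(y))\leq Ce^{-\kappa_*t}d(x,y),$$
and the invariant measure satisfies Bobkov's inequality with constant $C$, where $C$ and $\kappa_*>0$ depend only on $K,M,\kappa$. For $p<\infty$, contraction in $W_p$ holds at every rate $\kappa'<\kappa$, with a prefactor depending only on $K,M,\kappa,p,\kappa'$.
\end{corollary}

For Brownian motion on a manifold and $M=1$, the equivalence of contraction in $W_1$ and in $W_\infty$ is a theorem of \citet{RS}: both are equivalent to $\Ric\geq\kappa$. That argument differentiates at $t=0$, and it gives no information when $M>1$. Section \ref{sec:markov} reviews what was known in this case and proves Theorem \ref{th:main}. It is logically independent of Section \ref{sec:dual}, which contains the proofs of the first three statements.

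\paragraph{Preliminaries} We write $\mathscr P_p(\X)$ for the probability measures with a finite $p$-th moment, and $\Lb$ for the bounded Lipschitz functions. The distances $W_p$ may take the value $+\infty$, and $W_\infty=\lim_{p\to\infty}W_p$. The \emph{slope} of $f$ is
$$|\nabla f|(x):=\limsup_{y\to x}\frac{|f(y)-f(x)|}{d(x,y)},$$
with value $0$ at isolated points, and $\|\nabla f\|$ denotes a norm of the slope. On a geodesic space, a function with slope at most $L$ everywhere is $L$-Lipschitz. For $f\geq0$ with $m=\int f\,d\nu$, we set $\Ent_\nu(f):=\int f\log(f/m)\,d\nu$. We use the minimax theorem of \citet{Fan}: $\min\sup=\sup\min$ for a real convex-concave function on a product of convex sets, provided that the minimizing variable ranges over a compact set and the function is continuous in that variable.

\section{A duality with Lipschitz functions on the Wasserstein-$p$ space}\label{sec:dual}

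We split $\mu$ into a part with bounded density and an excess, as \citet{CG} did in their study of Talagrand's inequality. The Poincar\'e inequality handles the first part. The cost of absorbing the excess is measured by the distance function to a single set.

\subsection{Consequences of the Poincar\'e inequality}

For $f\in\Lb$ and $t>0$, let
$$Q_tf(x):=\inf_{y\in\X}\Big\{f(y)+\frac{d(x,y)^p}{p\,t^{p-1}}\Big\},\qquad Q_0f:=f.$$
The map $(t,x)\mapsto Q_tf(x)$ is bounded and Lipschitz. For each $x$ it satisfies $\partial_tQ_tf+|\nabla Q_tf|^q/q\leq0$ for almost every $t$ \citep[Section 3]{AGS}. Kantorovich duality \citep[Theorem 5.10]{Vil} states that, for finite measures of equal mass,
\begin{equation}\label{eq:kant}
\frac1pW_p^p(\mu,\nu)=\sup_{f\in\Lb}\Big(\int Q_1f\,d\mu-\int f\,d\nu\Big).
\end{equation}
The next estimate is known \citep[Theorem 2]{Led}. We include the proof for metric spaces.

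\begin{lemma}\label{lm:bounded}
If $\nu$ satisfies \eqref{eq:poincare} and $h$ is a bounded probability density, then $W_p(h\nu,\nu)\leq p\sigma\|h-1\|_{L^p(\nu)}$.
\end{lemma}
\begin{proof}
Put $\vartheta(t)=(1-t)^p$ and $\mu_t=(\vartheta+(1-\vartheta)h)\nu$, so that $\mu_t\geq\vartheta\nu$. Let $f\in\Lb$, $A_t=\|\nabla Q_tf\|_{L^q(\nu)}$ and $e=\sigma\|h-1\|_{L^p(\nu)}$. Since $h-1$ is centered, \eqref{eq:poincare} gives $\int Q_tf\,(h-1)\,d\nu\leq eA_t$. By Young's inequality, for almost every $t\in(0,1)$,
$$\frac{d}{dt}\int Q_tf\,d\mu_t\leq|\vartheta'|\,eA_t-\frac{\vartheta A_t^q}{q}\leq\frac{(|\vartheta'|e)^p\vartheta^{1-p}}{p}=\frac{(pe)^p}{p}.$$
Integrate over $[0,1]$ and use \eqref{eq:kant}.
\end{proof}

For $m\in(0,1]$, let $\mathscr S_m$ be the set of bounded 1-Lipschitz functions $u\geq0$ with $\nu(u>0)\leq m/2$.

\begin{lemma}\label{lm:small}
If $\nu$ satisfies \eqref{eq:poincare}, then $\|u\|_{L^p(\nu)}\leq18p\sigma m^{1/p}$ for all $u\in\mathscr S_m$.
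\end{lemma}
\begin{proof}
If $f\in\Lb$ vanishes on a set of measure at least $1/2$, then $|\int f\,d\nu|\leq2\|f-\int f\,d\nu\|_{L^q(\nu)}$, and hence $\|f\|_{L^q(\nu)}\leq3\sigma\|\nabla f\|_{L^q(\nu)}$. Apply this to $f=\min((u-t)_+,6\sigma)$ with $t>0$. We get
$$\nu(u\geq t+6\sigma)\leq2^{-q}\nu(u\geq t).$$
Therefore $\nu(u\geq t)\leq m2^{-t/(6\sigma)}$ for all $t>0$, and $\int u^pd\nu\leq m\,\Gamma(p+1)(6\sigma/\log2)^p$. Finally, $\Gamma(p+1)\leq p^p$.
\end{proof}

\subsection{Absorbing the excess mass}

In optimal partial transport, no particle travels farther than its distance to the unused part of the target (cf.\ \citealp{CM}). We need the following dual form of this idea, which requires no assumption on $\nu$.

\begin{lemma}\label{lm:partial}
Let $\mu_1$ be a measure of mass $m\in(0,1]$. There is a measure $\eta\leq2\nu$ of mass $m$ such that
$$W_p(\mu_1,\eta)\leq\sup_{u\in\mathscr S_m}\|u\|_{L^p(\mu_1)}.$$
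\end{lemma}
\begin{proof}
The set $E$ of functions $0\leq k\leq2$ with $\int k\,d\nu=m$ is convex and weak$^*$ compact in $L^\infty(\nu)$. The expression $\int Q_1f\,d\mu_1-\int fk\,d\nu$ is concave in $f$, and it is affine and continuous in $k$. By \eqref{eq:kant} and the minimax theorem,
$$\min_{k\in E}\frac1pW_p^p(\mu_1,k\nu)=\sup_{f\in\Lb}\min_{k\in E}\Big(\int Q_1f\,d\mu_1-\int fk\,d\nu\Big).$$
Fix $f$, and choose $t$ with $\nu(f>t)\leq m/2\leq\nu(f\geq t)$. Some $k\in E$ is supported on $\{f\geq t\}$, and it satisfies $\int fk\,d\nu\geq tm$. The set $B=\{f\leq t\}$ is closed and nonempty, and $Q_1f\leq t+d(\cdot,B)^p/p$. So the inner minimum is at most $\frac1p\int d(\cdot,B)^pd\mu_1$. The functions $\min(d(\cdot,B),j)$, $j\geq1$, belong to $\mathscr S_m$, and monotone convergence finishes the proof.
\end{proof}

\subsection{Proof of the duality theorem}

\begin{proof}[Proof of Theorem \ref{th:kr}]
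For any coupling $(X,Y)$ and any 1-Lipschitz $f$, Minkowski's inequality gives $\|f(X)\|_p\leq\|f(Y)\|_p+\|d(X,Y)\|_p$. Hence $\mathcal K_p\leq W_p$.

For the other bound, write $H=H_p(\mu,\nu)$ and $\mu=\mu_0+\mu_1$, where
$$\mu_0=\min(h,2)\,\nu,\qquad\mu_1=(h-2)_+\nu+\mu^\perp,\qquad m=\mu_1(\X).$$
For $h\geq2$ we have $h^{1/p}-1\geq(1-2^{-1/p})h^{1/p}\geq h^{1/p}/(2p)$, so $m^{1/p}\leq2pH$. The mean value theorem gives $|\min(h,2)-1|\leq2p|h^{1/p}-1|$, so $\|\min(h,2)-1\|_{L^p(\nu)}\leq2pH$.

Let $\eta=k\nu$ be given by Lemma \ref{lm:partial}. (If $m=0$, take $\eta=0$ and $\mathscr S_0=\{0\}$.) Then $\|k\|_{L^p(\nu)}\leq2m^{1/p}\leq4pH$, and Lemma \ref{lm:bounded} yields $W_p(\mu_0+\eta,\nu)\leq6p^2\sigma H$. Leaving $\mu_0$ in place shows that $W_p(\mu,\mu_0+\eta)\leq W_p(\mu_1,\eta)$. Thus
\begin{equation}\label{eq:key}
W_p(\mu,\nu)\leq\sup_{u\in\mathscr S_m}\|u\|_{L^p(\mu_1)}+6p^2\sigma H .
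\end{equation}
For $u\in\mathscr S_m$, Lemma \ref{lm:small} gives
$$\|u\|_{L^p(\mu_1)}\leq\|u\|_{L^p(\mu)}\leq\mathcal K_p(\mu,\nu)+18p\sigma m^{1/p}\leq\mathcal K_p(\mu,\nu)+36p^2\sigma H .\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:sep}]
We may assume that $\delta>12p^2\sigma$, since otherwise $f=0$ works. Let $\mathscr F$ consist of the functions $u^p$, where $u\geq0$ is 1-Lipschitz and $\|u\|_{L^p(\nu)}\leq18p\sigma$. This set is convex, because $(tu^p+(1-t)v^p)^{1/p}$ is 1-Lipschitz when $u$ and $v$ are. The functions $u$ are uniformly bounded at each point. By separability and Fatou's lemma, $\mathscr F$ is therefore compact and metrizable for pointwise convergence. Integration against $\mu\in\mathscr P_p(\X)$ is continuous on $\mathscr F$ by dominated convergence.

By \eqref{eq:key} and Lemma \ref{lm:small}, $\max_{g\in\mathscr F}\int g\,d\mu\geq(\delta-12p^2\sigma)^p$ for each $\mu\in A$. The minimax theorem provides one $g=f^p\in\mathscr F$ that achieves this bound for all $\mu\in A$.
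\end{proof}

\subsection{Transportation-information inequalities}

In this subsection $\|\cdot\|$ is the norm of $L^2(\nu)$. We first convert \eqref{eq:WI} for $p=1$ into a bound on second moments. The device is a continuous form of the IMS localization formula \citep{Sim}.

\begin{lemma}\label{lm:ims}
Suppose that $a_1<\infty$. Let $u\in\Lb$ be 1-Lipschitz with mean $\bar u$, let $0\leq g\in\Lb$ and $w>0$. Then
$$\|(u-\bar u-w)_+\,g\|\leq a_1\Big(\|\nabla g\|+\frac\pi w\|g\|\Big).$$
\end{lemma}
\begin{proof}
Let $\chi(r)=\sqrt{2/w}\,\sin(\pi r/w)$ on $[0,w]$ and $\chi=0$ elsewhere. Then $\int\chi^2dr=1$ and $\int|\nabla\chi|^2dr=\pi^2/w^2$. For $t>0$, put $g_t=g\,\chi(u-\bar u-t)$. This function vanishes where $u-\bar u<t$. Applying \eqref{eq:WI} to $g_t/\|g_t\|$, if $\|g_t\|\neq0$, we obtain
$$t\|g_t\|^2\leq\int(u-\bar u)g_t^2\,d\nu\leq a_1\|\nabla g_t\|\,\|g_t\| .$$
It follows that
$$t\|g_t\|\leq a_1\big\|\chi(u-\bar u-t)\,|\nabla g|+g\,|\nabla\chi|(u-\bar u-t)\big\| .$$
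Take the $L^2$ norm in $t\in(0,\infty)$. By Minkowski's inequality, the right side contributes at most $a_1(\|\nabla g\|+\pi\|g\|/w)$. On the left, use $\int_0^\infty t^2\chi(r-t)^2dt\geq(r-w)_+^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:wi}]
Clearly $a_1\leq a_2$, and $2\sigma^2\leq a_2$ is Lemma \ref{lm:lin} in the Appendix. For the upper bound, let $a=a_1$. We may assume that $a$ and $\sigma$ are finite and positive; if one of them is zero, replace it by a small positive number. Let $\mu=f^2\nu$ as in \eqref{eq:WI}. Since $0\leq\int f\,d\nu\leq1$,
$$H:=H_2(\mu,\nu)=\Big(2-2\int f\,d\nu\Big)^{1/2}\leq\big(2\operatorname{Var}_\nu f\big)^{1/2}\leq\sqrt2\,\sigma\|\nabla f\| .$$
Put $g=(f-1)_+$. Then $\|g\|\leq H$, $\|\nabla g\|\leq\|\nabla f\|$ and $(f^2-2)_+\leq2g^2$. Hence \eqref{eq:key} gives
$$W_2(\mu,\nu)\leq\sqrt2\sup_{u\in\mathscr S_1}\|ug\|+24\sigma H .$$
Each $u\in\mathscr S_1$ vanishes on a set of measure at least $1/2$, so $\bar u^2/2\leq\operatorname{Var}_\nu u\leq\sigma^2$. Lemma \ref{lm:ims} with $w=\sqrt a$ yields
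$$\|ug\|\leq a\|\nabla f\|+\big((\pi+1)\sqrt a+\sqrt2\,\sigma\big)H .$$
Altogether,
$$a_2\leq\sqrt2\,a+2(\pi+1)\sigma\sqrt a+26\sqrt2\,\sigma^2\leq2a+70\sigma^2.\qedhere$$
\end{proof}

\section{Contraction of Markov kernels}\label{sec:markov}

\subsection{Outline and related literature}

Estimates of the form \eqref{eq:w1} with $M>1$ were obtained by \citet{Ebe} for diffusions whose drift is dissipative at large distances. For kinetic equations, related estimates are due to \citet{EGZ} and \citet{Sch}. For $p>1$, \citet{LW} proved exponential bounds that are only H\"older continuous in the starting point. Bounds that are Lipschitz in the starting point were proved by \citet{Wang20} under ultracontractivity, and by \citet{Mon} for large diffusivity. From $W_1$ contraction itself, with suitable one-step assumptions, one obtains Gaussian concentration \citep{DGW,ELL}, and in the reversible case a spectral gap. To our knowledge, it was not known to imply contraction in $W_p$ for any $p>1$ when $M>1$.

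The proof has three stages. First, we show that a fixed power of $P$ is hypercontractive between the laws of the chain at different times. Deriving hyperboundedness from a Harnack-type estimate and concentration is an idea of \citet{Wang97}, and the passage to norm one goes back to \citet{Gli}. The new point here is that contraction of Lipschitz constants is enough, because $\sqrt{1+\log(1/Pf)}$ is Lipschitz. Second, hypercontractivity gives an exponentially small bound for $|\nabla P^nf|/\U(P^nf)$. Third, we run an induction in which isoperimetry at time $n$ gives an $L^1$ gradient bound, and this bound gives isoperimetry at time $n+1$. The last implication is the tensorization argument of \citet{Bob} and \citet{BL}.

\subsection{Setup}

From now on the assumptions of Theorem \ref{th:main} are in force. The letter $C$ denotes constants that depend only on $b,M,\rho$. We use three known facts.

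\begin{enumerate}[(F1)]
\item Bobkov's inequality with constant $s$ implies $\Ent_\nu(f^2)\leq2s^2\int|\nabla f|^2d\nu$. By Herbst's argument, it then implies $\int e^{u}d\nu\leq\exp(\int u\,d\nu+s^2\lip(u)^2/2)$ for $u\in\Lb$ \citep[Sections 5.4 and 8.5]{BGL}. The proofs use only the chain rule for the slope.
\item For $\beta\geq2$ and a real random variable $Y\in L^\beta$, we have $\|Y\|_\beta^2\leq(\mathbb EY)^2+(\beta-1)\|Y-\mathbb EY\|_\beta^2$ \citep[Section 6.2]{BGL}.
\item Let $1<p<\infty$, and let $S$ be a Markov kernel on a Polish geodesic space. If $|\nabla Sf|\leq G\,(S|\nabla f|^q)^{1/q}$ for all $f\in\Lb$, then $W_p(S(x),S(y))\leq G\,d(x,y)$ \citep{Kuw10,Kuw13}.
\end{enumerate}

Let $\mathcal N:=\{P^k(x)\mid k\geq0,\ x\in\X\}$. This family is stable under $\nu\mapsto\nu P$. By \eqref{eq:w1}, $\lip(P^nu)\leq M\rho^n\lip(u)$ for $u\in\Lb$. Applying (F1) at each step of the chain, as in \citet{DGW}, we get
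\begin{equation}\label{eq:conc}
\int e^{u-\int u\,d\nu}d\nu\leq\exp\Big(\frac{b^2M^2}{2(1-\rho^2)}\lip(u)^2\Big),\qquad\forall\nu\in\mathcal N,\ u\in\Lb .
\end{equation}
Set $v:=b^4M^2/(1-\rho^2)\geq1$. If $u$ is $b\varepsilon$-Lipschitz and $Y=u-\int u\,d\nu$, then \eqref{eq:conc} has the usual consequences
\begin{equation}\label{eq:subg}
\begin{gathered}
\int Y^2d\nu\leq v\varepsilon^2,\qquad\nu(Y\leq-t)\leq e^{-t^2/(2v\varepsilon^2)},\\
\int e^{Y^2/(4v\varepsilon^2)}d\nu\leq\sqrt2,\qquad\|Y\|_{L^r(\nu)}\leq C\sqrt r\,\varepsilon\quad(r\geq1).
\end{gathered}
\end{equation}

For a Borel function $0\leq f\leq1$ we have $\Ent_{P(x)}(f)\leq Pf(x)\log(1/Pf(x))$. Definition \ref{def:reg}(ii) therefore gives
\begin{equation}\label{eq:hamilton}
|\nabla Pf|\leq b\,Pf\sqrt{\log(1/Pf)}\leq b .
\end{equation}
In particular, $Pf$ is $b$-Lipschitz.

For a given $\nu\in\mathcal N$, define the centered operator
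$$R_nf:=P^nf-\int P^nf\,d\nu .$$
Since $P^{n}f=P^{n-1}(Pf)$ is $bM\rho^{n-1}$-Lipschitz, \eqref{eq:subg} shows that
\begin{equation}\label{eq:Rlip}
\|R_nf\|_{L^r(\nu)}\leq C\sqrt r\,\rho^n,\qquad 0\leq f\leq1,\ n\geq1 .
\end{equation}

\begin{lemma}\label{lm:layer}
Let $r\geq1$ and $\tau\in(0,1]$. Suppose that $\|R_nf\|_{L^r(\nu)}\leq A\,(\int f\,d(\nu P^n))^\tau$ for all Borel $0\leq f\leq1$. Then $\|R_nf\|_{L^r(\nu)}\leq8A\|f\|_{L^{2/\tau}(\nu P^n)}$ for all bounded complex Borel $f$.
\end{lemma}
\begin{proof}
Let $f\geq0$ have norm one in $L^{2/\tau}(\nu P^n)$. Write $f=\int_0^\infty\mathbf 1_{\{f>t\}}dt$. By the inequalities of Minkowski and Markov, $\|R_nf\|_{L^r(\nu)}\leq A\int_0^\infty\min(1,t^{-2})\,dt=2A$. A complex function is a combination of four nonnegative ones.
\end{proof}

\subsection{Hypercontractivity}

\begin{lemma}\label{lm:harnack}
Let $\theta:=1/(16v)$ and $r\geq1$, and let $n$ satisfy $rM^2\rho^{2n}\leq2$. For every $\nu\in\mathcal N$ and every Borel $0\leq f\leq1$,
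$$\|P^{n+1}f\|_{L^r(\nu)}\leq8m^\theta,\qquad\text{where } m=\int P^{n+1}f\,d\nu .$$
\end{lemma}
\begin{proof}
By monotone approximation we may assume that $\inf f>0$. Define $w\geq1$ by $Pf=e^{1-w^2}$. Then $w$ is bounded, and it is $b$-Lipschitz by \eqref{eq:hamilton}. The function $z:=P^nw$ is $bM\rho^n$-Lipschitz. Put $\bar z=\int z\,d\nu=\int w\,d(\nu P^n)$.

We first bound $P^{n+1}f$ from above. Split the integral of $Pf$ against $P^n(x)$ according to whether $w>z(x)/2$. Using $Pf\leq1$ and \eqref{eq:subg} for the measure $P^n(x)$, we find
$$P^{n+1}f(x)\leq e^{1-z(x)^2/4}+e^{-z(x)^2/(8v)}\leq4e^{-2\theta z(x)^2}.$$
Next we bound $\bar z$ from below. Jensen's inequality and \eqref{eq:subg}, for the measure $\nu P^n$, give
$$\log m\geq1-\int w^2d(\nu P^n)\geq-\bar z^2-v .$$
Since $2z^2\geq\bar z^2-2(z-\bar z)^2$, the two bounds combine to
$$P^{n+1}f\leq4e^{1/16}\,m^\theta\,e^{2\theta(z-\bar z)^2}.$$
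The assumption on $n$ says that $2\theta r\leq1/(4vM^2\rho^{2n})$. By \eqref{eq:subg}, the last factor has norm at most $\sqrt2$ in $L^r(\nu)$.
\end{proof}

\begin{proposition}\label{prop:hyper}
There are $N\geq1$ and $\beta>2$, depending only on $b,M,\rho$, such that
\begin{equation}\label{eq:hyper}
\|P^Nf\|_{L^\beta(\nu)}\leq\|f\|_{L^2(\nu P^N)},\qquad\forall\nu\in\mathcal N .
\end{equation}
\end{proposition}
\begin{proof}
Let $\alpha=4/\theta>2$, and let $n$ be so large that Lemma \ref{lm:harnack} applies to $P^n$ with $r=2\alpha$. If $0\leq f\leq1$ has mean $m$ under $\nu P^n$, then $\|R_nf\|_{L^{2\alpha}(\nu)}\leq9m^\theta$. Taking the geometric mean with \eqref{eq:Rlip}, we obtain $\|R_nf\|_{L^{2\alpha}(\nu)}\leq C\rho^{n/2}m^{\theta/2}$. By Lemma \ref{lm:layer},
$$\|R_n\|_{L^\alpha(\nu P^n)\to L^{2\alpha}(\nu)}\leq C\rho^{n/2}.$$
Also, $R_n$ has norm at most $2$ from $L^1(\nu P^n)$ to $L^1(\nu)$. Define $\tau\in(0,1)$ and $\beta>2$ by
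$$\frac12=1-\tau+\frac\tau\alpha,\qquad\frac1\beta=1-\tau+\frac\tau{2\alpha}.$$
By the Riesz-Thorin theorem, $R_n$ has norm at most $2(C\rho^{n/2})^\tau$ from $L^2(\nu P^n)$ to $L^\beta(\nu)$. Choose $n=N$ for which this is at most $(\beta-1)^{-1/2}$.

Let $f$ be real with mean $\bar f$ under $\nu P^N$. Since $R_Nf=R_N(f-\bar f)$, fact (F2) gives
$$\|P^Nf\|^2_{L^\beta(\nu)}\leq\bar f^2+\|f-\bar f\|^2_{L^2(\nu P^N)}=\|f\|^2_{L^2(\nu P^N)} .$$
The complex case follows from $|P^Nf|\leq P^N|f|$.
\end{proof}

Put $\gamma:=2(1-1/\beta)>1$. We interpolate \eqref{eq:hyper} with the trivial bounds in $L^1$ and $L^\infty$. For each $\nu\in\mathcal N$, this shows that $P^N$ is a contraction from $L^r(\nu P^N)$ to $L^{r_1}(\nu)$, where
\begin{equation}\label{eq:chain}
1-\frac1{r_1}=\gamma\Big(1-\frac1r\Big)\quad\text{if } 1\leq r\leq2,\qquad r_1=\frac{\beta r}2\quad\text{if } r\geq2 .
\end{equation}
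These bounds can be composed, because $\mathcal N$ is stable under $P$.

\begin{proposition}\label{prop:reverse}
Let $\rho_*:=\gamma^{-1/(2N)}$. There is a constant $C$ such that, with $\ell_n:=C\rho_*^n$,
$$|\nabla P^nf|\leq\ell_n\,\U(P^nf)\qquad\text{for all } n\geq1\text{ and all Borel } 0\leq f\leq1 .$$
\end{proposition}
\begin{proof}
Fix $x$, and let $\nu=P(x)$, $g=P^{n-1}f$ and $m=\int g\,d\nu=P^nf(x)$. If $m=0$, the slope vanishes by Definition \ref{def:reg}(ii), so let $m>0$. Write $n-1=kN+j$ with $0\leq j<N$, and define $r$ by $1-1/r=\gamma^{-k}/2$. Applying \eqref{eq:chain} $k$ times, and using $0\leq P^jf\leq1$, we obtain
$$\|g\|_{L^2(\nu)}\leq\|P^jf\|_{L^r(\nu P^{kN})}\leq m^{1/r}.$$
By Jensen's inequality for the probability measure $(g/m)\nu$,
$$\Ent_\nu(g)\leq m\log\Big(m^{-2}\int g^2d\nu\Big)\leq\gamma^{-k}\,m\log(1/m).$$
Definition \ref{def:reg}(ii), applied to $g$, now gives
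$$|\nabla P^nf|(x)\leq b\,\gamma^{-k/2}\,m\sqrt{\log(1/m)} .$$
Replacing $f$ by $1-f$ gives the same bound with $1-m$ in place of $m$. To conclude, recall that $\U(m)=\U(1-m)$ and that $\U(m)\geq c\,m\sqrt{\log(1/m)}$ for $m\leq1/2$, with a universal $c>0$.
\end{proof}

\subsection{Isoperimetric iteration}

\begin{lemma}\label{lm:slice}
Let $\nu$ satisfy Bobkov's inequality with constant $s$, let $f\in\Lb$ and $\eta>0$. There are levels $t_0<\dots<t_k$, with $t_0<\inf f$, $t_k>\sup f$ and $\delta_j:=t_{j+1}-t_j\leq\eta$, such that the functions $f_j:=\min((f-t_j)_+,\delta_j)/\delta_j$ satisfy
\begin{equation}\label{eq:slice}
f=t_0+\sum_j\delta_jf_j,\qquad\sum_j\delta_j\,\U\Big(\int f_j\,d\nu\Big)\leq\eta+s\int|\nabla f|\,d\nu .
\end{equation}
Moreover, if $c$ is a median of $f$ and $1<q<\infty$, then $\|f-c\|_{L^q(\nu)}\leq4qs\|\nabla f\|_{L^q(\nu)}$.
\end{lemma}
\begin{proof}
Choose levels with $\nu(f=t_j)=0$ for every $j$. At $\nu$-almost every point, exactly one $f_j$ takes a value in $(0,1)$ and the others are locally constant. So $\sum_j\delta_j|\nabla f_j|=|\nabla f|$ and $\sum_j\delta_j\U(f_j)\leq\eta$ almost everywhere. Apply \eqref{eq:bobkov} to each $f_j$, bound the square root by $\U(f_j)+s|\nabla f_j|$, and sum. This proves \eqref{eq:slice}.

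Suppose now that $f\geq0$ and $\nu(f>0)\leq1/2$. For $t_j>0$ we have $\int f_j\,d\nu\leq1/2$, and $\U(m)\geq m/2$ on $[0,1/2]$. Since $f\leq\eta+\sum_{t_j>0}\delta_jf_j$, letting $\eta\to0$ in \eqref{eq:slice} gives $\int f\,d\nu\leq2s\int|\nabla f|\,d\nu$. For general $f$, apply this to $(f-c)_+^q$ and $(f-c)_-^q$, and use H\"older's inequality.
\end{proof}

\begin{proposition}\label{prop:iterate}
Let $s_1:=b$ and $s_{n+1}^2:=s_n^2(1+b^2\ell_n^2)$. For all $n\geq1$ and $x\in\X$, the measure $P^n(x)$ satisfies Bobkov's inequality with constant $s_n$, and
\begin{equation}\label{eq:L1}
|\nabla P^nf|\leq\ell_ns_n\,P^n|\nabla f|,\qquad\forall f\in\Lb .
\end{equation}
\end{proposition}
\begin{proof}
Bobkov's inequality for $n=1$ is Definition \ref{def:reg}(i). Suppose that it holds at time $n$. Fix $x$ and decompose $f$ by Lemma \ref{lm:slice}, with $\nu=P^n(x)$. The slope is subadditive, so Proposition \ref{prop:reverse} gives
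$$|\nabla P^nf|(x)\leq\ell_n\sum_j\delta_j\,\U(P^nf_j(x))\leq\ell_n\big(\eta+s_nP^n|\nabla f|(x)\big).$$
Letting $\eta\to0$ proves \eqref{eq:L1} at time $n$.

Now let $f:\X\to[0,1]$ be Lipschitz, and put
$$A_1=\sqrt{\U(f)^2+s_n^2|\nabla f|^2},\qquad A_2=b\,\ell_ns_n|\nabla f| .$$
We apply Definition \ref{def:reg}(i) to the Lipschitz function $P^nf$, then the two inequalities at time $n$, and then Minkowski's inequality:
\begin{align*}
\U(P^{n+1}f)&\leq P\sqrt{\U(P^nf)^2+b^2|\nabla P^nf|^2}\\
&\leq P\sqrt{(P^nA_1)^2+(P^nA_2)^2}\leq P^{n+1}\sqrt{A_1^2+A_2^2}.
\end{align*}
As $A_1^2+A_2^2=\U(f)^2+s_{n+1}^2|\nabla f|^2$, this is Bobkov's inequality at time $n+1$.
\end{proof}

\subsection{Proof of the contraction theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\sum_n\ell_n^2\leq C$, we have $s_\infty:=\sup_ns_n\leq C$.

(a) By \eqref{eq:L1} and H\"older's inequality, (F3) applies to $S=P^n$ for every $p\in(1,\infty)$, with the same constant $G=\ell_ns_\infty$. Let $p\to\infty$.

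(c) The statement for $P^n(x)$ is Proposition \ref{prop:iterate}. By \eqref{eq:conc}, $P(x)$ has a finite first moment, and by \eqref{eq:w1},
$$W_1(P^n(x),P^{n+1}(x))\leq M\rho^n\int d(x,y)\,P(x)(dy).$$
Thus $P^n(x)$ converges in $W_1$ to a measure $\pi$ that does not depend on $x$. By \eqref{eq:hamilton}, $P$ maps bounded Borel functions to Lipschitz functions. It follows that $\pi$ is invariant and that $P^nf(x)\to\int f\,d\pi$ for every bounded Borel $f$. Hence $\pi$ is the only invariant probability measure, and \eqref{eq:bobkov} passes to the limit. The logarithmic Sobolev inequality follows from (F1).

(b) We may assume that $p>1$. Constants $C'$ may now also depend on $p$ and $\rho'$. Define $\epsilon\in(0,1)$ by $\rho'=\rho^{1-\epsilon}$. Let $\nu\in\mathcal N$ and $n\geq1$. If $0\leq f\leq1$ has mean $m$ under $\nu P^n$, then $\|R_nf\|_{L^2(\nu)}\leq\sqrt m$. Together with \eqref{eq:Rlip}, this gives $\|R_nf\|_{L^2(\nu)}\leq C'(\rho')^nm^{\epsilon/2}$. By Lemma \ref{lm:layer}, for all bounded $f$,
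\begin{equation}\label{eq:rate}
\|R_nf\|_{L^2(\nu)}\leq C'(\rho')^n\|f\|_{L^{4/\epsilon}(\nu P^n)} .
\end{equation}
Starting from $q>1$, finitely many steps of \eqref{eq:chain} reach an exponent above $4/\epsilon$. So there is $n_1\leq C'$ such that $P^{n_1}$ is a contraction from $L^q(\nu P^{n_1})$ to $L^{4/\epsilon}(\nu)$ for every $\nu\in\mathcal N$.

Applying Definition \ref{def:reg}(ii) to $1+tg$ and letting $t\to0$, we get $|\nabla Pg|^2(x)\leq b^2\operatorname{Var}_{P(x)}(g)$ for bounded Borel $g$. Let $n\geq n_1+2$, $f\in\Lb$ and $\nu=P(x)$, and let $c$ be a median of $f$ under $P^n(x)$. By \eqref{eq:rate}, the choice of $n_1$ and Lemma \ref{lm:slice},
\begin{align*}
|\nabla P^nf|(x)&\leq b\,\big\|R_{n-1-n_1}P^{n_1}(f-c)\big\|_{L^2(\nu)}\\
&\leq C'(\rho')^n\|f-c\|_{L^q(P^n(x))}\leq C'(\rho')^n\big(P^n|\nabla f|^q(x)\big)^{1/q}.
\end{align*}
Now (F3) gives the claim for $n\geq n_1+2$. Smaller $n$ are covered by (a).
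\end{proof}

\begin{remark}
Some regularity of $P$ is necessary. On $[0,1]$, the kernel $P(x)=(1-x/2)\delta_0+(x/2)\delta_1$ satisfies \eqref{eq:w1} with $M=1$ and $\rho=1/2$. However, $W_p(P^n(x),P^n(y))=(2^{-n}|x-y|)^{1/p}$ for $n\geq1$, which is not Lipschitz in the starting point for any $p>1$.
\end{remark}

\subsection{Application to diffusions}

\begin{proof}[Proof of Corollary \ref{coro:diff}]
In case (1), the curvature bound gives the local inequalities
\begin{align*}
\U(P_tf)&\leq P_t\sqrt{\U(f)^2+\tfrac{e^{2Kt}-1}{K}|\nabla f|^2},\\
|\nabla P_tf|^2(x)&\leq\tfrac{2K}{1-e^{-2Kt}}\,P_tf(x)\Ent_{P_t(x)}(f),
\end{align*}
with the limiting constants if $K=0$, and also $W_\infty(P_t(x),P_t(y))\leq e^{Kt}d(x,y)$. See \citet{BL}, \citet[Sections 5.5 and 8.5]{BGL} and, for non-gradient $Z$, \citet[Section 2.3]{Wang14}. Hence $P_1$ is Gaussian-regular with $b$ depending only on $K$. In case (2) the same is true by Lemma \ref{lm:kinetic}, and the synchronous coupling gives $W_\infty(P_t(x),P_t(y))\leq e^{(K+1)t}|x-y|$.

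Apply Theorem \ref{th:main} to $P=P_1$ with $\rho=e^{-\kappa}$. The fractional part of $t$ costs a factor of at most $e^{K+1}$. The invariant measure of $P_1$ is unique, so it is invariant for the whole semigroup.
\end{proof}

The hypothesis of the corollary does not require the drift to be dissipative at large distances, as the next example shows.

\begin{example}
On $\mathbb R$, let $\varphi(x)=2+\sin(2\log(16+x^2))$ and $Z(x)=-x/\varphi(x)$. Then $1\leq\varphi\leq3$, $|x\varphi'|\leq4$ and $|\varphi''|\leq1/2$. The derivative $Z'=(x\varphi'-\varphi)/\varphi^2$ is at most $3$, and it is positive on arbitrarily long intervals. On the other hand,
$$\varphi''+Z\varphi'+Z'\varphi=\varphi''-1\leq-\varphi/6 .$$
By the Feynman-Kac formula, $\mathbb E_x\exp\int_0^tZ'(X_s)\,ds\leq3e^{-t/6}$, so $\lip(P_tf)\leq3e^{-t/6}\lip(f)$. Corollary \ref{coro:diff} applies with $K=M=3$ and $\kappa=1/6$.
\end{example}

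\textbf{Open Problem}. We do not know whether Theorem \ref{th:main}(b) extends to $p=\infty$. Our proof of (a) iterates hypercontractivity near $L^1$, and the rate $\rho_*$ that it produces may be much closer to $1$ than $\rho$ is. We have also made no attempt to optimize the dependence of $C$ on $b$, $M$ and $\rho$.

\section{Appendix}

The first lemma is the usual linearization (cf.\ \citealp{OV,GLWY}), written for metric spaces.

\begin{lemma}\label{lm:lin}
In the setting of Theorem \ref{th:wi}, we have $2\sigma^2\leq a_2$.
\end{lemma}
\begin{proof}
Assume that $a_2<\infty$, and let $g\in\Lb$ be centered. Put $\mu_\varepsilon=(1+\varepsilon g)\nu$ and $W=W_2(\mu_\varepsilon,\nu)$. By \eqref{eq:WI}, $W\leq\frac12a_2\,\varepsilon(1+o(1))\|\nabla g\|_{L^2(\nu)}$ as $\varepsilon\to0$.

For $r>0$, let $g_r(y)$ be the supremum of $|g(x)-g(y)|/d(x,y)$ over $0<d(x,y)<r$, with value $0$ if there is no such $x$. Then
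$$|g(x)-g(y)|\leq g_r(y)\,d(x,y)+2\|g\|_\infty\,d(x,y)^2/r^2 .$$
Integrating against an optimal coupling of $\mu_\varepsilon$ and $\nu$, we obtain
$$\varepsilon\int g^2d\nu\leq W\|g_r\|_{L^2(\nu)}+2\|g\|_\infty W^2/r^2 .$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Then let $r\to0$, so that $g_r$ decreases to $|\nabla g|$.
\end{proof}

The change of measure in the second lemma is that of \citet{GW}.

\begin{lemma}\label{lm:kinetic}
In case (2) of Corollary \ref{coro:diff}, $P_1$ is Gaussian-regular with a constant depending only on $K$.
\end{lemma}
\begin{proof}
Write $Y_t=(X_t,V_t)$. The drift of $Y$ is $(K+1)$-Lipschitz. By Gronwall's lemma, shifting the Brownian path by a Cameron-Martin vector of norm $\varepsilon$ moves $Y_1$ by at most $\sqrt2\,e^{K+1}\varepsilon$. Bobkov's inequality for the Wiener measure \citep{BL} therefore gives \eqref{eq:bobkov} for the law of $Y_1$, with $s=\sqrt2\,e^{K+1}$, for smooth Lipschitz $f$. This law has a density by H\"ormander's theorem, so mollification extends the inequality to all Lipschitz $f:\mathbb R^{2k}\to[0,1]$.

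For (ii), let $Y$ start at $y$, and let $y'$ be another point, with $\varepsilon=|y-y'|$. Let $\xi$ be the $\mathbb R^k$-valued cubic polynomial with $(\xi(0),\xi'(0))=y'-y$ and $\xi(1)=\xi'(1)=0$. The process $\tilde Y_t=Y_t+(\xi(t),\xi'(t))$ starts at $y'$ and satisfies $\tilde Y_1=Y_1$. It solves the same equation with $dB_t$ replaced by $dB_t+u_t\,dt$, where
$$\sqrt2\,u_t=\xi''(t)+F(Y_t)-F(\tilde Y_t),\qquad|u_t|\leq C_K\varepsilon .$$
Put $J=-\int_0^1u_t\cdot dB_t$. For a bounded Borel $f\geq0$, Girsanov's theorem gives
$$P_1f(y')=\mathbb E\Big[f(Y_1)\,e^{J-\frac12\int_0^1|u_t|^2dt}\Big]=P_1f(y)+\mathbb E[f(Y_1)J]+O(\varepsilon^2),$$
uniformly in the direction of $y'-y$. We have $\mathbb Ee^{\lambda J}\leq e^{\lambda^2C_K^2\varepsilon^2/2}$ for all real $\lambda$. By the Donsker-Varadhan formula, for every $\lambda>0$,
$$|\mathbb E[f(Y_1)J]|\leq\frac1\lambda\Ent_{P_1(y)}(f)+\frac\lambda2\,C_K^2\varepsilon^2P_1f(y).$$
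Optimizing over $\lambda$, dividing by $\varepsilon$ and letting $y'\to y$, we obtain $|\nabla P_1f|^2(y)\leq2C_K^2\,P_1f(y)\Ent_{P_1(y)}(f)$.
\end{proof}

\end{document}
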